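# The Stability Threshold of Certainty-Equivalence LQR under Packet Loss Is at Least Linear in the Distance to the Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear quadratic regulator (LQR) for a stabilizable, open-loop unstable plant with positive definite weights, controlled over a Bernoulli channel whose loss rate $q$ is unknown and below the critical rate $q_c$. The certainty-equivalence (CE) controller is designed from an estimate of $q$, and its stability threshold measures how far the estimate may fall below $q$. The existing lower bound on this threshold for general plants is $O((q_c-q)^2)$. We prove a lower bound of order $q_c-q$ for every such plant. As $q\uparrow q_c$, its constant depends only on the number of inputs and the largest Jordan block on the unit circle. For single-input plants this constant is exact, and we also obtain a closed-form bound that holds for all $0<q<q_c$ and all weights. Consequently, at a fixed confidence level, the number of samples needed for the CE controller to exist and be stabilizing is $\Theta((q_c-q)^{-2})$ as $q\uparrow q_c$. The existing general bound grows at least like $(q_c-q)^{-4}$.

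**Index Terms:** LQR, Bernoulli packet loss, certainty equivalence, stability threshold, sample complexity.

## I. Introduction

Packet loss limits what feedback over a network can achieve. The work [1] shows that Kalman filtering with Bernoulli losses has a critical loss rate and analyzes it through a modified Riccati equation. The works [2], [3] derive the optimal linear quadratic controller from the same equation, and [4] treats the channel as a mean gain with multiplicative noise. These designs require the loss rate to be known.

When only channel samples are available, the rate must be estimated. The work [5] shows that verifying the stability of a given loop can be done with a number of samples inversely proportional to the squared stability margin. The work [6] designs a controller for the worst rate in a confidence interval, and [7] bounds the regret of an optimistic adaptive controller. For Markov jump systems, [8] analyzes CE control under sufficiently small model errors.

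The closest work is that of Zhang, Xu, Mo and Wang [9]. They show that overestimating the loss rate preserves stability, and they bound the admissible underestimate from below, with sharper bounds for scalar plants and invertible input matrices. To our knowledge, their bound is the best available for general plants. It scales with the inverse square of the Riccati solution, which diverges at $q_c$. This leaves two questions. Which quantity actually determines the tolerance of the CE controller? How fast can that tolerance vanish near $q_c$?

This paper addresses both questions for stabilizable plants with $n$ states, $m$ inputs, spectral radius greater than one, and positive definite weights. The contributions are as follows.

1. We show that the tolerance is governed by a *logarithmic derivative* $\tau$ of the Riccati solution. For large $\tau$, fixed $m$, and estimates bounded away from $0$ and $1$, the smallest destabilizing error lies between $(1-o(1))/\tau$ and $(4m-3+o(1))/\tau$ (Theorems 1 and 2).
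2. We prove that the stability threshold $\delta^*(q)$ is at least a plant- and weight-dependent multiple of $q_c-q$, and that
$$\liminf_{q\uparrow q_c}\frac{\delta^*(q)}{q_c-q}\ge\frac1{\kappa-1},\qquad \kappa=m\big(m-1+\max\{1,2k\}\big).$$
Here $k$ is the size of the largest Jordan block on the unit circle (Theorem 3).
3. For $m=1$, we prove that this limit holds with equality. We also give a non-asymptotic bound involving only $q$, $q_c$ and $n$, whose order in $n$ is optimal (Theorems 4 and 5).
4. We determine the order of the sample complexity of the CE controller as $q\uparrow q_c$, and its exact leading constant for $m=1$ (Theorem 6).

Our Lyapunov functions use the parallel sum of [10]. The induction over extremal subspaces in Lemma 1 is modeled on the treatment of Brascamp–Lieb inequalities in [11]. Limits of regularized Riccati solutions are also used in [12], for a different purpose.

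Section II sets up the problem. Section III studies the threshold and Section IV the sample complexity. Section V gives examples, and Section VI concludes.

*Notation:* $\rho(\cdot)$ is the spectral radius, and a matrix is Schur if $\rho<1$. We write $|x|_X^2=x^*Xx$ and $\mathcal M(A)=\prod_i\max\{1,|\lambda_i(A)|\}$. The symbol $\int$ denotes the average over the unit circle. The parallel sum $X:Y$ of $X,Y\ge0$ is defined by
$$|x|^2_{X:Y}=\min_{y+d=x}\big(|y|_X^2+|d|_Y^2\big),$$
so that $X:cI=cX(X+cI)^{-1}$ for $c>0$. We set $1/0=\inf\emptyset=\infty$.

## II. Preliminaries

### A. Problem Formulation

The plant is
$$x_{t+1}=Ax_t+\lambda_tBu_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,\tag{1}$$
where the $\lambda_t\in\{0,1\}$ are i.i.d. with $\mathcal P(\lambda_t=0)=q$. The cost is $\mathbb E\sum_t(|x_t|_Q^2+\lambda_t|u_t|_R^2)$.

**Assumption 1.** $(A,B)$ is stabilizable, $\rho(A)>1$, $Q>0$ and $R>0$.

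For a loss rate $p\in[0,1)$, the modified Riccati equation is
$$P=g_p(P):=Q+A^\top PA-(1-p)A^\top PB(R+B^\top PB)^{-1}B^\top PA.\tag{2}$$
A gain $K$ *stabilizes at rate $p$* if, at that loss rate, $u_t=Kx_t$ gives $\mathbb E|x_t|^2\to0$ for every $x_0$. With $M_p=A+(1-p)BK$, define
$$\begin{aligned}\mathcal L_p(X)&=pA^\top XA+(1-p)(A+BK)^\top X(A+BK)\\&=M_p^\top XM_p+p(1-p)K^\top B^\top XBK.\end{aligned}\tag{3}$$
We use the following standard facts [1]–[4], [13].

- **(F1)** $K$ stabilizes at rate $p$ if and only if $\rho(\mathcal L_p)<1$, or equivalently $\mathcal L_p(X)<X$ for some $X>0$. In that case $M_p$ is Schur.
- **(F2)** Equation (2) has a positive semidefinite solution if and only if some gain stabilizes at rate $p$, or equivalently $g_p(X)\le X$ for some $X\ge0$. The solution $P(p)$ is then unique, and $Q\le P(p)\le X$. With $S(p)=R+B^\top P(p)B$, the gain $K(p)=-S(p)^{-1}B^\top P(p)A$ is optimal and stabilizing at rate $p$.
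- **(F3)** Let $q_c$ be the supremum of the solvable rates. Then $P$ is defined and nondecreasing on $[0,q_c)$, and $0<q_c\le\rho(A)^{-2}$. Equality holds for invertible $B$, and $q_c=\mathcal M(A)^{-2}$ for $m=1$.

Stability is an open condition in $p$, so no gain stabilizes at rate $q_c$. Hence $\|P(p)\|\to\infty$ as $p\uparrow q_c$, since a finite limit would solve (2).

The derivative of $g_p$ at $P(p)$ is the operator $\mathcal L_p$ formed with $K(p)$. By the implicit function theorem, $P$ is smooth on $[0,q_c)$, and $P'=dP/dp\ge0$ solves the Lyapunov equation
$$P'=\mathcal L_p(P')+K(p)^\top S(p)K(p).\tag{4}$$

Let $\hat q$ be the fraction of losses among $N_q$ independent channel samples. If $\hat q<q_c$, the CE controller is $\hat K=K(\hat q)$. We abbreviate
$$\hat P=P(\hat q),\quad \hat S=S(\hat q),\quad \mu=1-q,\quad\hat\mu=1-\hat q,\quad\delta=q-\hat q,\quad\varepsilon=q_c-q.$$
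With $\mathcal L_q$ formed from $\hat K$, substitution into (2) gives the identity of [9, Theorem 2]:
$$\hat P-\mathcal L_q(\hat P)=\mathcal C(q,\hat q):=Q+\mu\hat K^\top R\hat K-\delta\hat K^\top\hat S\hat K.\tag{5}$$
In particular, $\hat K$ is stabilizing whenever $\delta\le0$.

**Definition 1.** For $0<q<q_c$, the *stability threshold* is
$$\delta^*(q)=\inf\{q-\hat q:\ 0\le\hat q<q_c,\ K(\hat q)\text{ does not stabilize at rate }q\}.$$

### B. The Existing Bound and Motivation

The threshold in [9] is defined through the sufficient test $\mathcal C(q,\hat q)>0$, so it is at most $\delta^*(q)$. Theorems 3 and 6 of [9] give the error bound and sample size
$$\delta_0(q)=\frac1{c_1\|P(q)AQ^{-1/2}\|^2},\qquad N_q>\frac{\log(2/\beta)}{2\delta_0(q)^2},\tag{6}$$
where $c_1=\|B\|^2/\lambda_{\min}(S(0))$ and $1-\beta$ is the confidence level.

Since $K(q)$ cannot stabilize at rate $q_c$, the matrix $\mathcal C(q_c,q)$ is not positive definite. As $K^\top SK\le A^\top PA$, this forces $\varepsilon\|A^\top P(q)A\|\ge\lambda_{\min}(Q)$. Thus, for every plant satisfying Assumption 1, $\delta_0(q)=O(\varepsilon^2)$ and the sample size in (6) grows at least like $\varepsilon^{-4}$.

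Example 1 below shows that the test $\mathcal C>0$ itself cannot give a linear bound in general. A different Lyapunov function is needed.

### C. Identities for the Standard Riccati Equation

For $W>0$, consider
$$X=Q+A^\top XA-F^\top\Sigma F,\qquad\Sigma=W+B^\top XB,\qquad F=-\Sigma^{-1}B^\top XA.\tag{7}$$
For stabilizable $(A,B)$, a solution with $A+BF$ Schur exists if $Q>0$. It also exists if $Q=0$ and $A$ has no eigenvalue on the unit circle. In both cases $|x_0|_X^2$ is the least value of $\sum_t(|x_t|_Q^2+|u_t|_W^2)$ over inputs that drive the lossless plant to zero [14]. Completing the square gives
$$|Ad+Bv|_X^2=|d|_X^2-|d|_Q^2-|v|_W^2+|v-Fd|_\Sigma^2.\tag{8}$$

For any $F$ with $A+BF$ Schur, define the sensitivity function
$$T_F(z)=I+F(zI-A-BF)^{-1}B=\big(I-F(zI-A)^{-1}B\big)^{-1}.$$
Then $\int T_F=I$, and Parseval's identity gives
$$\int T_F^*ZT_F=Z+B^\top YB,\qquad Y=(A+BF)^\top Y(A+BF)+F^\top ZF.\tag{9}$$

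Let $G(z)=(zI-A)^{-1}B$ and $\Phi=G^*QG$. For the gain in (7), putting $d=G(z)v$ in (8) yields the classical return-difference identity
$$T_F^*(W+\Phi)T_F=\Sigma\quad\text{a.e. on }|z|=1.\tag{10}$$
Since $\det T_F=\det(zI-A)/\det(zI-A-BF)$, Jensen's formula gives
$$\int\log|\det T_F|=\log\mathcal M(A),\qquad\log\det\Sigma=2\log\mathcal M(A)+\int\log\det(W+\Phi).\tag{11}$$

Finally, $P(p)$ is the stabilizing solution of (7) with
$$\Sigma=\frac{S(p)}{1-p},\qquad W=R+p\Sigma,\qquad F=(1-p)K(p).\tag{12}$$

## III. Stability Analysis

We first relate stability to the logarithmic derivative of $S$ and bound that derivative near $q_c$. Sharper results for single-input systems follow.

### A. General Results

For $0\le p<q_c$, with $S=S(p)$ and $S'=B^\top P'B$, define
$$\begin{gathered}\tau(p)=\lambda_{\max}(S^{-1}S'),\qquad\sigma(p)=(1-p)\tau(p),\\ \theta(p)=p+(1-p)\lambda_{\min}(S^{-1}R),\qquad\Gamma(p)=\sigma+2\sqrt\sigma+\frac2{\sqrt\theta}.\end{gathered}\tag{13}$$
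These quantities are computed from (2) and (4), and they do not depend on the input coordinates. We have $p<\theta\le1$, and $W\ge\theta\Sigma$ in (12).

**Theorem 1.** Under Assumption 1, let $0\le\hat q<q_c$ and $\hat q<q<1$. Then $\hat K$ stabilizes at rate $q$ if
$$(q-\hat q)\,\Gamma(\hat q)\le1-q.\tag{14}$$

*Proof.* Evaluate $P,P',K,\tau,\sigma,\theta$ at $\hat q$, and choose input coordinates with $\hat S=I$. Put $D=B^\top P'B$, so that $0\le D\le\tau I$, and put $h=1/(\hat\mu\theta)$.

*Step 1: a Lyapunov inequality.* For $s>0$, let $V=P':sP$. Given $x$, take the splitting $x=y+d$ with $|x|_V^2=|y|_{P'}^2+s|d|_P^2$. Set $u=Kx$ and $v=\mu u-\hat\mu Ky$. Then
$$M_qx=M_{\hat q}y+(Ad+Bv),\qquad v-\hat\mu Kd=-\delta u.$$
Apply (3) and (4) to the first summand, and (8) and (12) to the second. This gives
$$|M_qx|_V^2\le|x|_V^2-|Ky|^2_{I+\hat q\hat\mu D}-\frac{s\theta}{\hat\mu}|v|^2+\frac{s\delta^2}{\hat\mu}|u|^2.$$
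Because $\hat\mu Ky+v=\mu u$, the two subtracted terms total at least $\mu^2|u|_H^2$, where
$$H=\frac{I+\hat q\hat\mu D}{\hat\mu^2}:\frac{s\theta}{\hat\mu}I\ \ge\ \frac{s}{\hat\mu^2}(I+\hat q\hat\mu D)\big((s+h)I+D\big)^{-1}.$$
The last inequality uses $\hat q\le\theta$. Moreover, $B^\top VB\le D:sI$ because $B^\top PB\le I$. By (3),
$$V-\mathcal L_q(V)\ge sK^\top\phi(D)K,\qquad\phi(t)=\frac{\mu^2(1+\hat q\hat\mu t)}{\hat\mu^2(s+h+t)}-\frac{q\mu t}{s+t}-\frac{\delta^2}{\hat\mu}.\tag{15}$$

Since $\hat q\hat\mu h\le1$, the derivative of the first term of $\phi$ is at most $(\mu^2\hat q/\hat\mu)\,s/(s+t)^2$. This is at most $q\mu s/(s+t)^2$, the derivative of $q\mu t/(s+t)$. Hence $\phi$ is nonincreasing on $t\ge0$, and $\phi(D)\ge\phi(\tau)I$.

*Step 2: the choice of $s$.* Let $\xi=\delta/\mu$ and $\zeta=\xi/\sqrt\theta$. Condition (14) reads $\sigma\xi+2\xi\sqrt\sigma+2\zeta\le1$, so $\sqrt{\sigma\xi}\le\sqrt{1-2\zeta}\le1-\zeta$. Using $\sqrt{\hat q+\xi}\le\sqrt\theta+\sqrt\xi$, we obtain
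$$\sigma\xi+2\zeta\sqrt{\sigma(\hat q+\xi)}+\zeta^2\le\sigma\xi+2\xi\sqrt\sigma+2\zeta-\zeta^2<1.\tag{16}$$
If $\tau=0$, replace it by a small positive number for which the left side of (16) is still below one. Define
$$a=\sqrt{q\mu\tau},\qquad b=\frac\delta{\hat\mu\sqrt\theta},\qquad c=\frac\mu{\hat\mu}\sqrt{1+\hat q\hat\mu\tau}.$$
Since $q\hat\mu/\mu=\hat q+\xi$, the quantity $(\hat\mu/\mu)^2\big(c^2-(a+b)^2\big)$ equals one minus the left side of (16). It is therefore positive.

Take $s=ha/b-\tau$. The condition $s>0$ is equivalent to $\delta^2\theta\tau<q\mu$. This holds because $\delta\tau<\mu/\hat\mu$ by (16), $\delta\le q\hat\mu$, and $\theta\le1$. Substitution gives
$$\phi(\tau)=\frac{c^2}{s+\tau+h}-\frac{a^2}{s+\tau}-\frac{b^2}h=\frac{b\,\big(c^2-(a+b)^2\big)}{h(a+b)}>0.$$

*Step 3: stability.* By (5) and (15), the matrix $X=P+\delta V/(s\phi(\tau))>0$ satisfies $X-\mathcal L_q(X)\ge Q$. The claim follows from (F1). ∎

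The next theorem is a converse for small errors.

**Theorem 2.** Under Assumption 1, let $0<\hat q<q_c$, $\hat q<q<1$ and $s\in(0,1)$. Suppose that $q-\hat q\le s^2\hat q(1-q)^2/(8m)$. If $\hat K$ stabilizes at rate $q$, then
$$(q-\hat q)\,\tau(\hat q)\le\frac{4m-3+s}{1-s}.\tag{17}$$

*Proof.* Again let $\hat S=I$ and $K=\hat K$. For $p\in\{\hat q,q\}$, let $X_p\ge0$ solve $X_p=\mathcal L_p(X_p)+K^\top K$. Put
$$Z_p=I+p(1-p)B^\top X_pB,\qquad T_p=T_{(1-p)K}.$$
Then $X_p=M_p^\top X_pM_p+K^\top Z_pK$, and (9) yields
$$p\int T_p^*Z_pT_p=Z_p-(1-p)I.\tag{18}$$
By (4), $X_{\hat q}=P'(\hat q)$, so $\|Z_{\hat q}\|=1+\hat q\hat\mu\tau(\hat q)$.

Let $\Theta=\sqrt{\hat q}\,T_{\hat q}$ and $\mathcal E(Y)=\int\Theta^*Y\Theta$. By (10) and (12), $\|\Theta(z)\|\le1$ on the unit circle. By (18), $\rho(\mathcal E)<1$ and $Z_{\hat q}=\hat\mu\sum_{j\ge0}\mathcal E^j(I)$.

The definition of $T_F$ gives $T_q=T_{\hat q}(I+E)$, where $E=-(\delta/\mu)(T_q-I)$ and $\int E=0$. Integrating $\hat q|T_qy|^2\le|y+Ey|^2$ gives
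$$\Big(\frac{\hat q\mu^2}{\delta^2}-1\Big)\int|Ey|^2\le\hat\mu|y|^2.$$
As $\delta^2\le\hat q\mu^2/2$, we have $\int|Ey|^2\le\eta|y|^2$ with $\eta=2\delta^2/(\hat q\mu^2)$.

Write $Z=Z_q$ and $U_c=(Z/c):I=Z(Z+cI)^{-1}$ for $c>0$. The optimal splitting $x=y+d$ for $U_c$ has $y=c(Z+cI)^{-1}x$. Since $\Theta x=\sqrt{\hat q}\,T_qy+\Theta(d-Ey)$, equation (18) gives
$$\int|\Theta x|_{U_c}^2\le\frac{\hat q}{qc}|y|_Z^2+|d|^2+\eta|y|^2.$$
Therefore
$$U_c-\mathcal E(U_c)\ge\frac\delta q\,cZ(Z+cI)^{-2}-\eta I.\tag{19}$$

Let $z_1\ge\dots\ge z_m$ be the eigenvalues of $Z$, and set
$$U=\frac{(1+s)^2}sU_{z_1/s}+4\sum_{j=2}^mU_{z_j}.$$
Then $\|U\|\le4m-3+s$, and the weights sum to at most $4m/s$. On the eigenvector for $z_j$, the $j$th weight times the corresponding matrix $cZ(Z+cI)^{-2}$ equals one, and the other such terms are nonnegative. Summing (19) and using $4m\eta/s\le s\delta$, we get
$$U-\mathcal E(U)\ge\gamma I,\qquad\gamma=\delta(1/q-s)>0.$$
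Hence $Z_{\hat q}\le\hat\mu U/\gamma$, which gives $\hat q\gamma\tau(\hat q)\le4m-3+s$. Finally, $\delta/q\le s\mu$ and $\mu+\hat q\le1$ imply $\hat q\gamma=\delta(1-\delta/q-s\hat q)\ge\delta(1-s)$. ∎

**Remark 1.** Fix $m$, keep $\hat q$ in a compact subset of $(0,1)$, and let $\tau=\tau(\hat q)\to\infty$. By Theorems 1 and 2, the first rate above $\hat q$ at which $\hat K$ fails lies between $\hat q+(1-o(1))/\tau$ and $\hat q+(4m-3+o(1))/\tau$. Thus (14) is asymptotically exact for one input and tight within a factor $4m-3$ in general. For moderate $\tau$, we do not claim that (14) is implied by $\mathcal C>0$. The two tests can be used together.

It remains to bound $\tau$ near $q_c$. Let $(A_u,B_u)$ be the quotient of $(A,B)$ by the invariant subspace of the eigenvalues with modulus at most one.

**Lemma 1.** Under Assumption 1, there exist a basis of $\mathbb R^m$ and a gain $F$, with $A_u+B_uF$ Schur, such that
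$$T(z)=I+F(zI-A_u-B_uF)^{-1}B_u$$
is block lower triangular and its diagonal blocks have norm at most $q_c^{-1/2}$ on $|z|=1$.

*Proof.* For any pair $(A,B)$ and any $A$-invariant subspace $\mathcal V\ne\mathbb R^n$, let $(A_{\mathcal V},B_{\mathcal V})$ be the quotient pair and $r_{\mathcal V}=\operatorname{rank}B_{\mathcal V}$. Call the pair *$p$-admissible* if
$$p^{r_{\mathcal V}}(\det A_{\mathcal V})^2\le1\quad\text{for all such }\mathcal V.$$
For $X>0$ on the quotient, define $h_p(X)$ by
$$|x|^2_{h_p(X)}=p|A_{\mathcal V}x|_X^2+(1-p)\min_u|A_{\mathcal V}x+B_{\mathcal V}u|_X^2.$$
Then $h_p(X)=A_{\mathcal V}^\top X^{1/2}(I-(1-p)\Pi)X^{1/2}A_{\mathcal V}$, where $\Pi$ is an orthogonal projection of rank $r_{\mathcal V}$. Consequently,
$$\det h_p(X)=p^{r_{\mathcal V}}(\det A_{\mathcal V})^2\det X.\tag{20}$$
Steps 1 and 2 apply to any stabilizable pair with $\rho(A)>1$, with $q_c$ denoting its own critical rate.

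*Step 1: the pair is $q_c$-admissible.* For $0<p<q_c$, define $X>0$ on the quotient by $|x+\mathcal V|_X^2=\min_{v\in\mathcal V}|x+v|_{P(p)}^2$. Evaluating $P(p)\ge\mathcal L_p(P(p))$ at the minimizing representative gives $X\ge h_p(X)$. Apply (20) and let $p\uparrow q_c$.

*Step 2: some quotient admits $X>0$ with $h_{q_c}(X)=X$.* Let $X\ne0$ be a limit point of $P(p)/\|P(p)\|$ as $p\uparrow q_c$. From $P\ge pA^\top PA$ we get $X\ge q_cA^\top XA$, so $\mathcal V=\ker X$ is invariant. For all $x,u$, equation (2) implies
$$|x|_P^2\le|x|_Q^2+p|Ax|_P^2+(1-p)\big(|u|_R^2+|Ax+Bu|_P^2\big).$$
Divide by $\|P\|\to\infty$. In the limit, $0<X\le h_{q_c}(X)$ on the quotient. Step 1 and (20) give $\det h_{q_c}(X)\le\det X$. Hence $h_{q_c}(X)=X$ and $q_c^{r_{\mathcal V}}(\det A_{\mathcal V})^2=1$.

*Step 3: induction.* Let $p_0\in(0,1)$. We prove the conclusion, with bound $p_0^{-1/2}$, for every $p_0$-admissible pair whose eigenvalues all have modulus greater than one. By Step 1, this covers $(A_u,B_u)$ with $p_0=q_c$. We use induction on the state dimension. In dimension zero, $T=I$.

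Such a pair is controllable, since a quotient with $r_{\mathcal V}=0$ would violate admissibility. Let $p_1$ be its critical rate, and take $\mathcal V$ and $X$ from Step 2. Then $r=r_{\mathcal V}\ge1$, and the equality in Step 2 gives $p_1\ge p_0$. In coordinates adapted to $\mathcal V$ and $\{u:Bu\in\mathcal V\}$,
$$A=\begin{bmatrix}A_1&0\\ *&A_2\end{bmatrix},\qquad B=\begin{bmatrix}B_1&0\\ *&B_2\end{bmatrix},$$
where $B_1$ has full column rank $r$ and $p_1^r(\det A_1)^2=1$.

A quotient of $(A_2,B_2)$ with determinant $\Delta$ and input rank $r'$ yields a quotient of $(A,B)$ with determinant $\Delta\det A_1$ and input rank $r+r'$. Step 1 then gives $p_1^{r'}\Delta^2\le1$. Thus $(A_2,B_2)$ is $p_0$-admissible, and the induction hypothesis supplies a gain $F_2$.

Put $W_1=\frac{p_1}{1-p_1}B_1^\top XB_1>0$. The equation $h_{p_1}(X)=X$ is (7) for $(A_1,B_1)$ with $Q=0$, $W=W_1$ and $\Sigma=W_1/p_1$. Its gain $F_1$ satisfies $A_1+B_1F_1=X^{-1}A_1^{-\top}X$, which is Schur. In a basis with $W_1=I$, identity (10) gives $\|T_{F_1}(z)\|=p_1^{-1/2}\le p_0^{-1/2}$. The gain $F=\operatorname{diag}(F_1,F_2)$ has the required properties. ∎

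Let $k$ be the size of the largest Jordan block of $A$ at an eigenvalue of modulus one, with $k=0$ if there is none. Define
$$\nu=\max\{1,2k\},\qquad\kappa=m(m-1+\nu).$$

**Lemma 2.** Under Assumption 1, the limit of $(q_c-p)\operatorname{tr}(S^{-1}S')$ as $p\uparrow q_c$ exists and is at most $\kappa$. In particular, $\limsup_{p\uparrow q_c}(q_c-p)\tau(p)\le\kappa$.

*Proof.* Work in the basis of Lemma 1, with $\ell$ diagonal blocks. Below, $C$ denotes constants independent of $p$ and of $t\in(0,1]$. Let $D_t$ be block diagonal with $i$th block $t^{-(\ell-i)}I$, and set $W=t^{-\nu}D_t^2$. Then
$$W\ge t^{-\nu}I,\qquad\det W\le t^{-m\nu-m(m-1)}=t^{-\kappa}.$$
Conjugation by $D_t$ multiplies block $(i,j)$ of $T$ by $t^{i-j}$. Hence $\|D_tTD_t^{-1}\|^2\le e^{Ct}/q_c$ on the unit circle.

Let $X$ and $\Sigma$ come from the stabilizing solution of (7) for $(A,B,Q,W)$. Let $\Sigma_u$ be the corresponding matrix for $(A_u,B_u,0,W)$. An input that drives the full state to zero also drives the quotient state to zero, so $\Sigma_u\le\Sigma$. Optimality and (9) give
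$$\Sigma_u\le\int T^*WT\le e^{Ct}W/q_c.$$
Since $\mathcal M(A_u)=\mathcal M(A)$, equation (11) gives
$$\log\frac{\det\Sigma}{\det\Sigma_u}=\int\log\det(I+W^{-1}\Phi)\le m\int\log(1+t^\nu\|\Phi\|)\le Ct.$$
For $k=0$, the last step holds because $\Phi$ is bounded. For $k\ge1$, use $\|\Phi(z)\|\le C\sum_\lambda|z-\lambda|^{-2k}$, summed over the eigenvalues on the unit circle, together with
$$\int_{\mathbb R}\log\big(1+C(t/\omega)^{2k}\big)\,d\omega=O(t).$$

All eigenvalues of $\Sigma_u^{-1}\Sigma$ are at least one, so each is at most $e^{Ct}$. Also $R\le CtW$. Combining these bounds,
$$R+p\Sigma\le\big(Ct+e^{Ct}p/q_c\big)W\le W$$
when $t=c(q_c-p)$ with a sufficiently small constant $c>0$.

The inequality $R+p\Sigma\le W$ is equivalent to $R+B^\top XB\le(1-p)\Sigma$. Comparing (2) with (7) gives $g_p(X)\le X$. By (F2), $P(p)\le X$, and therefore $S(p)\le\Sigma\le W/p$. We conclude that
$$\det S(p)=O\big((q_c-p)^{-\kappa}\big)\quad\text{as }p\uparrow q_c.\tag{21}$$

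The function $(q_c-p)\operatorname{tr}(S^{-1}S')=(q_c-p)(\log\det S)'$ is semialgebraic, by (2), (4) and the Tarski–Seidenberg theorem. A semialgebraic function of one variable has one-sided limits, possibly infinite [15]. If the limit exceeded $\kappa$, integration would contradict (21). Finally, $S'\ge0$ implies $\tau\le\operatorname{tr}(S^{-1}S')$. ∎

We can now state the main result.

**Theorem 3.** Under Assumption 1, there is a constant $c>0$, depending only on $A,B,Q,R$, such that
$$\delta^*(q)\ \ge\ \frac{1-q}{\max_{0\le p\le q}\Gamma(p)}\ \ge\ c\,(q_c-q)\qquad\text{for all }q\in(0,q_c).\tag{22}$$
Moreover,
$$\liminf_{q\uparrow q_c}\frac{\delta^*(q)}{q_c-q}\ge\frac1{\kappa-1}.\tag{23}$$

*Proof.* The first inequality in (22) follows from Theorem 1. The function $\Gamma$ is continuous on $[0,q_c)$, and Lemma 2 gives
$$\limsup_{p\uparrow q_c}\frac{(q_c-p)\Gamma(p)}{1-p}\le\kappa.$$
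Thus $(q_c-p)\Gamma(p)$ is bounded on $[0,q_c)$, which proves the second inequality.

For (23), fix $0<\gamma<1/(\kappa-1)$. As $q\uparrow q_c$, uniformly over $0<\delta\le\gamma\varepsilon$,
$$\frac{\delta\,\Gamma(\hat q)}{1-q}\le(\kappa+o(1))\frac\delta{\varepsilon+\delta}\le(\kappa+o(1))\frac\gamma{1+\gamma}.$$
The right side is eventually less than one, so Theorem 1 gives $\delta^*(q)\ge\gamma\varepsilon$. ∎

**Remark 2.** The rate at which $P$ diverges enters (6) through the exponent of $q_c-q$. In Theorem 3 it affects only the constant. If $A$ has no eigenvalue on the unit circle, the right side of (23) is $1/(m^2-1)$ for every state dimension and all weights.

### B. Tailored Results for Single-Input Systems

For one input, (23) is an equality.

**Theorem 4.** Under Assumption 1 with $m=1$,
$$\lim_{q\uparrow q_c}\frac{\delta^*(q)}{q_c-q}=\begin{cases}1/(2k-1),&k\ge1,\\ \infty,&k=0.\end{cases}$$
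Moreover, let $k\ge1$ and $1/(2k-1)<\gamma_1<\gamma_2<\infty$. For $q$ sufficiently close to $q_c$, no estimate with $\gamma_1\varepsilon\le q-\hat q\le\gamma_2\varepsilon$ gives a stabilizing controller.

*Proof.* By Theorem 3, only the last statement needs proof. From (11), (12) and $q_c=\mathcal M(A)^{-2}$,
$$\int\log(1+\Phi/W)=\log(q_c\Sigma/W)\le\log(q_c/p).$$
Let $\lambda$ be a unit-modulus eigenvalue with a Jordan block of size $k$. By stabilizability, the part of $(A,B)$ belonging to $\lambda$ is controllable. Thus $G$ has a pole of order $k$ there, and $\Phi(z)\ge c|z-\lambda|^{-2k}$ nearby.

The integrand is therefore at least $\log2$ on an arc of length at least $c'W^{-1/(2k)}$. Hence, near $q_c$,
$$S(p)\ge(1-p)W\ge c''(q_c-p)^{-2k}.\tag{24}$$
The limit in Lemma 2 must then equal $2k$, that is, $(q_c-p)\tau(p)\to2k$. Uniformly over $\gamma_1\varepsilon\le\delta\le\gamma_2\varepsilon$, we obtain
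$$\delta\,\tau(\hat q)\ge(2k-o(1))\frac{\gamma_1}{1+\gamma_1}.$$
Since $2k\gamma_1/(1+\gamma_1)>1$, this eventually exceeds $(1+s)/(1-s)$ for a small fixed $s$. As $\delta\to0$, Theorem 2 applies and excludes stability. ∎

We next remove the dependence on the weights at every loss rate. This requires an inequality for rational functions.

**Lemma 3.** Let $f=|\pi_1/\pi_2|^2\le1$ on the unit circle, where $\pi_1,\pi_2$ are nonzero polynomials of degree at most $n$. If $\Lambda=-\int\log f>0$, then
$$1-\int f\ge\frac\Lambda{8n+2+\Lambda}.$$

*Proof.* Factor the polynomials and reflect roots in the circle as needed. On $|z|=1$, the function $w=-\log f\ge0$ then has the form
$$w(z)=\Lambda+2\sum_{i=1}^n\log|1-a_iz|-2\sum_{i=1}^n\log|1-b_iz|,\qquad|a_i|,|b_i|\le1.$$
Inside the disc, this expression is the Poisson integral of its boundary values. Let $y\in(0,1]$ and $r=(1-y)/(1+y)$. The Poisson kernel at radius $r$ is at most $1/y$, so $w(rz)\le\Lambda/y$.

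For $|a|\le1$, put $\psi_a(z)=\log|1-az|-\log|1-raz|$. The map $\zeta\mapsto(1-\zeta)/(1-r\zeta)$ sends the unit disc onto the disc with diameter $[0,1+y]$, so $\psi_a\le y$. As $\int\psi_a=0$, its negative part satisfies $\int\psi_a^-\le y$. With $L=\Lambda/y+2ny$, it follows that
$$w\le L+2\sum_i\psi_{b_i}^-,\qquad\int\min\{w,L\}\ge\Lambda-2ny.$$
Since $1-e^{-w}\ge w/(1+w)\ge\min\{w,L\}/(1+L)$,
$$1-\int f\ge\frac{\Lambda-2ny}{1+\Lambda/y+2ny}.$$
If $\Lambda\le4n$, the choice $y=\Lambda/(4n)$ gives the claim. Otherwise take $y=1$. The required comparison then reduces to $(4n+1)(\Lambda-4n)\ge0$. ∎

**Theorem 5.** Under Assumption 1 with $m=1$, for every $q\in(0,q_c)$,
$$\delta^*(q)\ge\frac{q\log(q_c/q)}{18n+\log(q_c/q)},\qquad q_c=\mathcal M(A)^{-2}.\tag{25}$$

*Proof.* Let $\delta>0$ be at most the right side of (25), and put $\Lambda=\log(q_c/\hat q)$. Then $\hat q>0$ and
$$18n\delta\le\hat q\log(q_c/q)\le\hat q\Lambda\le\hat\mu.$$
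In particular, $\mu\ge17\hat\mu/18$.

Let $f=\hat q\,|T_{\hat\mu\hat K}|^2$. By (10)–(12), $f\le1$ and $\int\log f=-\Lambda$. Identity (18) at $p=\hat q$ uses only stability at rate $\hat q$, and it reads
$$(1+\hat q\sigma)\Big(1-\int f\Big)=\hat\mu,\qquad\sigma=\sigma(\hat q).$$
Lemma 3 therefore gives
$$1+\sigma\le\frac{(8n+2)\hat\mu}{\hat q\Lambda}\le\Xi:=\frac{10n\hat\mu}{\hat q\Lambda}.$$
Because $\Lambda\le\log(1/\hat q)\le\hat\mu/\sqrt{\hat q}$, we have $\Xi\ge10/\sqrt{\hat q}\ge10$. Hence $2/\sqrt\theta\le\Xi/5$ and $2\sqrt{\Xi-1}\le1+\Xi/2$, so $\Gamma(\hat q)\le17\Xi/10$. Consequently,
$$\delta\,\Gamma(\hat q)\le\frac{\hat q\Lambda}{18n}\cdot\frac{17n\hat\mu}{\hat q\Lambda}=\frac{17}{18}\hat\mu\le\mu,$$
and Theorem 1 applies. ∎

**Remark 3.** Near $q_c$, the bound (25) is asymptotic to $\varepsilon/(18n)$. Plants with $k=n-1\ge1$ have $\delta^*(q)\sim\varepsilon/(2n-3)$ by Theorem 4. So neither the order in $\varepsilon$ nor the order in $n$ can be improved. Example 2 shows that (25) does not extend to two inputs.

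## IV. Sample Complexity Analysis

We say that the CE design *fails* if $\hat q\ge q_c$ or if $\hat K$ does not stabilize at rate $q$. Let $N^*(q,\beta)$ be the least $N$ such that the failure probability is at most $\beta$ for every $N_q\ge N$.

Let $\Psi$ be the standard normal distribution function. For $j\ge1$ and $0<\beta<1/2$, define $a_j>0$ by
$$\Psi(-a_j)+\Psi\big(-a_j/(j-1)\big)=\beta,$$
where the second term is zero for $j=1$.

**Theorem 6.** Under Assumption 1, let $0<q<q_c$ and $0<\beta<1/2$. With $c$ as in (22), the failure probability is at most $\beta$ whenever
$$N_q\ge\frac{\log(2/\beta)}{2\min\{1,c\}^2(q_c-q)^2}.\tag{26}$$
Moreover, with $v=q_c(1-q_c)$,
$$va_1^2\le\liminf_{q\uparrow q_c}\varepsilon^2N^*(q,\beta)\le\limsup_{q\uparrow q_c}\varepsilon^2N^*(q,\beta)\le va_\kappa^2.\tag{27}$$
If $m=1$, the limit exists and equals $va_\kappa^2$.

*Proof.* By (22), failure requires $|\hat q-q|\ge\min\{1,c\}\varepsilon$. Hoeffding's inequality $\mathcal P(|\hat q-q|\ge t)\le2e^{-2N_qt^2}$ gives (26).

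By the Berry–Esseen theorem, the distribution function of $(\hat q-q)\sqrt{N_q/(q(1-q))}$ differs from $\Psi$ by $O(N_q^{-1/2})$, uniformly for $q$ near $q_c$.

For the upper bound, let $a>a_\kappa$. Choose $0<\gamma<1/(\kappa-1)$ with $\Psi(-a)+\Psi(-\gamma a)<\beta$. By (23), for small $\varepsilon$ failure requires $\hat q-q\ge\varepsilon$ or $q-\hat q\ge\gamma\varepsilon$. For all $N_q\ge va^2/\varepsilon^2$, its probability is at most $\Psi(-a)+\Psi(-\gamma a)+o(1)<\beta$.

For the lower bound, take $N_q=\lceil va^2/\varepsilon^2\rceil$ with $a>0$. Then $\mathcal P(\hat q\ge q_c)\to\Psi(-a)$, which exceeds $\beta$ if $a<a_1$. This proves (27), and it settles the case $m=1$, $k=0$.

If $m=1$ and $k\ge1$, Theorem 4 supplies a disjoint failure event with limiting probability $\Psi(-\gamma_1a)-\Psi(-\gamma_2a)$. Take $\gamma_1$ close to $1/(\kappa-1)$ and $\gamma_2$ large. The total then exceeds $\beta$ whenever $a<a_\kappa$. ∎

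**Remark 4.** The general lower bound in (27) comes from the event $\hat q\ge q_c$, which [9] excludes by assumption. Theorem 6 thus shows that making the CE controller stabilizing costs only a constant factor more samples than making it exist. For $m=1$ and $k\ge1$, the destabilizing estimates alone force the order $\varepsilon^{-2}$. These lower bounds concern the CE design, not arbitrary designs.

Theorem 1 also yields a test that can be run without knowing $q$.

**Corollary 1.** Under Assumption 1, let $0<q<q_c$, $0<\beta<1$ and $\Delta=\sqrt{\log(2/\beta)/(2N_q)}$. Accept $\hat K$ if
$$\hat q<q_c\quad\text{and}\quad\Delta\le\frac{1-\hat q}{1+\Gamma(\hat q)}.$$
The probability of accepting a non-stabilizing gain is at most $\beta$. There is a constant $C=C(A,B,Q,R)$ such that, for $N_q\ge C\varepsilon^{-2}\log(2/\beta)$, a stabilizing gain is accepted with probability at least $1-\beta$.

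*Proof.* The event $|\hat q-q|\le\Delta$ has probability at least $1-\beta$. On this event, acceptance implies $\delta\le0$ or (14). If also $\Delta\le\varepsilon/2$, then $q_c-\hat q\ge\varepsilon/2$. Since $(q_c-p)\Gamma(p)$ is bounded, $(1-\hat q)/(1+\Gamma(\hat q))\ge c'\varepsilon$ for a constant $c'>0$. The test therefore accepts when $C$ is large enough. ∎

## V. Examples

**Example 1.** Let $n\ge2$ and $A=\operatorname{diag}(2,J)$, where $J$ is the upper triangular Jordan block of size $n-1$ with eigenvalue $1$. Let $B=e_1+e_n$, $Q=I$ and $R=1$. Then $q_c=1/4$ and $k=n-1$. By (24), $\|P(q)\|\ge c\,\varepsilon^{-2(n-1)}$. As $q\uparrow q_c$ with $\beta$ fixed, this gives the following comparison.

| Quantity | Bound (6) from [9] | Exact asymptotics (Theorems 4 and 6) |
|---|---|---|
| Stability threshold | $O(\varepsilon^{4(n-1)})$ | $\varepsilon/(2n-3)$ |
| Sample size | $\Omega(\varepsilon^{-8(n-1)})$ | $\frac3{16}a_{2n-2}^2\,\varepsilon^{-2}$ |

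Evaluating $\mathcal C(q,\hat q)$ on $\hat K^\top$ shows that $\mathcal C>0$ requires $\delta\hat S<\mu+\|\hat K\|^{-2}$. Stabilizing gains are bounded away from zero, since $\rho(A)>1$. That test can therefore certify only errors of size $O((q_c-\hat q)^{2(n-1)})$.

**Example 2.** Let
$$A=\operatorname{diag}(2,3),\qquad B=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad Q=I,\qquad R=\operatorname{diag}(1,j).$$
Then $q_c=1/9$, while the first column $b$ of $B$ alone has critical rate $1/36$. Fix $0<\hat q<1/36<q<1/9$, and let $j\to\infty$.

By (F2), $\hat P$ is bounded by the Riccati solution for $(A,b)$. Since $\hat\mu\hat K^\top R\hat K\le\hat P$, the gain stays bounded and its second row tends to zero. Every limit gain has $\rho(\mathcal L_q)>1$. Otherwise it would stabilize $(\alpha A,\alpha b)$ at rate $q$ for every $\alpha\in(0,1)$, whereas that pair has critical rate $1/(36\alpha^4)<q$ for $\alpha$ near one.

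Hence $\hat K$ is not stabilizing for large $j$, and $\limsup_{j\to\infty}\delta^*(q)\le q-1/36$. Taking $q$ near $1/36$ shows that, with two inputs, the constant in (22) cannot be chosen independently of the weights, although the constant in (23) is independent of them.

## VI. Conclusion

For stabilizable unstable plants with positive definite weights, the CE controller tolerates underestimates of the loss rate of order $q_c-q$, and its sample complexity at fixed confidence has order $(q_c-q)^{-2}$. For one input we determined the asymptotic constants and gave a threshold that is independent of the weights. We have not shown that $\kappa$ is optimal for $m\ge2$. The best dependence on $m$ and the extension to Markov channels remain open.
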